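# THE BIT COMPLEXITY OF BYZANTINE-RESILIENT DECENTRALIZED BILEVEL OPTIMIZATION IS A STAIRCASE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Byzantine-resilient bilevel algorithms output an upper-level variable, yet every iteration exchanges vectors of the lower-level dimension $d$. We ask how many bits are needed to reach the error floor imposed by the attackers, and determine the dependence on $d$ up to logarithmic factors. Suppose that a fraction $\delta$ of the agents is Byzantine, and that the honest objectives are smooth of order $p$ with derivatives that agree up to $\zeta$. For every integer $1\le j<p$, about $d^{1-1/j}$ bits are necessary to push the hypergradient norm below order $\zeta^j$, and sufficient to reach order $\delta\zeta+\zeta^{j+1}$. Below order $\zeta^p$, the cost is linear in $d$. Consequently, for $\delta=\zeta^a$ and small $\zeta$, optimal resilience costs $\tilde\Theta(d^{1-1/\lceil a\rceil})$ bits if $a\le p-1$, and $\tilde\Theta(d)$ bits otherwise. The lower bounds allow randomization and any number of rounds.

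## 1 INTRODUCTION

In hyperparameter optimization, a few parameters $x\in\mathbb R^{d_x}$ often govern the training of a large model $y\in\mathbb R^d$. When the data are spread over $n$ agents, of which only an unknown subset $\mathcal H$ is honest, the task is

$$\min_x\ \Phi(x):=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}f_i(x,y^\star(x)),\qquad y^\star(x):=\arg\min_y\frac1{|\mathcal H|}\sum_{i\in\mathcal H}g_i(x,y).\tag{1}$$

The SLBRD algorithm (Anonymous, 2027) is designed to solve (1) with little communication, since every message is an opening for an attacker. It removes all inner loops, but still sends $y$ and an auxiliary vector $z\in\mathbb R^d$ in each iteration. Neither belongs to the required output, and the attackers limit the attainable accuracy in any case. *How much of the lower level must be communicated to reach that accuracy?*

Three difficulties arise. *First*, the hypergradient depends nonlinearly on all agents' functions, at a point $y^\star(x)$ that no agent knows. *Second*, sketches of Hessian products carry noise much larger than their signal, and an attacker can hide in this noise. *Third*, a tight lower bound must apply to agents that already know one another's inputs up to a small error.

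Our contributions, summarized in Table 1, are the following.

- We give a Byzantine-resilient protocol with error $O(\delta\zeta+\zeta^{j+1})$ and total communication $\tilde O(d^{1-1/j})$, for every $1\le j<p$.
- We prove that each exponent $1-1/j$ is optimal, and that each step occurs at error $\Theta(\zeta^j)$.
- We prove that error below order $\zeta^p$ requires $\Omega(d)$ bits. In particular, linear cost is unavoidable under the smoothness assumed by SLBRD, which is $p=1$.

**Table 1:** Error in $\|\nabla\Phi\|$ and dependence of total communication on $d$. SLBRD-M measures $\zeta$ in mean square, whereas our results measure it uniformly.

| Result | Byzantine agents | Error | Communication |
|---|---|---|---|
| CM-SOBA (He et al., 2024) | no | any | linear in $d$ |
| SLBRD-M (Anonymous, 2027) | yes | $O(\sqrt\delta\,\zeta)$ | linear in $d$ |
| Theorem 1, $j<p$ | yes | $O(\delta\zeta+\zeta^{j+1})$ | $\tilde O(d^{1-1/j})$ |
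| Theorem 2 | not needed | $\le c\zeta^j$ | $\tilde\Omega(d^{1-1/j})$ |
| Theorem 3 | not needed | $\le c\zeta^p$ | $\Omega(d)$ |

### 1.1 Related Work

**Distributed bilevel optimization.** SLBRD and its federated predecessor (Li et al., 2026) build on SOBA (Dagréou et al., 2022). Xiao & Ji (2023) reduce the number of rounds and He et al. (2024) compress the messages, but total communication remains linear in $d$. For single-level problems, similarity makes one-shot averaging accurate to second order (Zhang et al., 2013) and makes local Hessians good preconditioners (Shamir et al., 2014). We use the latter idea. The Byzantine floor is of order $\sqrt\delta\,\zeta$ for mean-square heterogeneity (Karimireddy et al., 2022) and $\delta\zeta$ for uniform heterogeneity (Murata et al., 2024).

**Communication complexity.** For the vector-in-subspace problem, Raz (1999) gave an $O(\sqrt d)$ protocol, Klartag & Regev (2011) proved an $\Omega(d^{1/3})$ bound, and Wang (2026) obtained tight bounds. That problem cannot give exponents above $1/2$. Its matrix is also private to one player, so a direct embedding among similar agents loses a factor $\zeta$. The exponents $1-1/j$ occur in the query complexity of Forrelation (Aaronson & Ambainis, 2018; Bansal & Sinha, 2021; Sherstov et al., 2021).

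Our sketches follow Alon et al. (1999) and Dobra et al. (2002). Our lower bound uses Gaussian interpolation, as do Bansal & Sinha (2021), and the covariance-cleaning idea of Girish et al. (2023). The potential in Lemma 5 is a second-moment analogue of an argument of Hadar et al. (2019).

## 2 PRELIMINARIES

**Problem statement.** There are $n_h=(1-\delta)n\ge3$ honest agents, with $\delta<1/3$. The others know all inputs and may send anything. Agent $i$ knows $(f_i,g_i)$ and may perform any measurable local computation.

**Communication model.** Agents communicate synchronously over authenticated pairwise links. A protocol fixes in advance who sends how many bits to whom, and its *cost* is the total number of bits. Our protocols use private coins, while our lower bounds also allow public coins.

We work on the complete graph, so the lower bounds hold on every graph. The upper bounds extend, at a cost polynomial in $n$, to known graphs of vertex connectivity greater than $2\delta n$, by majority over disjoint paths (Dolev, 1982).

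**Definition 1 (Bit complexity).** A protocol has *error at most $\varepsilon$* if, for every admissible instance, honest set and attack, its outputs satisfy

$$\frac1{n_h}\sum_{i\in\mathcal H}\mathbb E\|\nabla\Phi(\hat x_i)\|^2\le\varepsilon^2 .$$

We write $B(\varepsilon)$ for the least cost of such a protocol.

## 3 METHODOLOGY

### 3.1 Hypergradient Estimation

A *tensor tree* is a finite tree in which each vertex $v$ carries a tensor $X^v$, with one index in $[d]$ for each incident edge. Its *value* is the full contraction. Suppose each honest agent has its own version $X^v_i$ of each tensor. A *coloring* $c$ assigns an agent to each vertex, and $\mathrm{Val}(c)$ is the value obtained from the tensors $X^v_{c(v)}$. An edge is *cut* if its endpoints have different colors.

We show that, for a constant $N=N(j)$,

$$\nabla\Phi(x)=\frac1{n_h^N}\sum_{\mathbf i\in\mathcal H^N}\Gamma(x;\mathbf i)+O(\zeta^{j+1}),\qquad \Gamma(x;\mathbf i)=\nabla\Phi(x)+O(\zeta).\tag{2}$$

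Each coordinate of $\Gamma(x;\mathbf i)$ is a signed sum of $O(1)$ trees, colored by members of the *committee* $\mathbf i$, with at most $j$ cut edges each.

Only cut edges require communication. On each of them the committee inserts $S^\top S$, where $S\in\{\pm k^{-1/2}\}^{k\times d}$ is a fresh random matrix. It then evaluates the tree from the leaves to the root, sending $k$ numbers per cut edge. Call the resulting estimate $\hat\Gamma(x;\mathbf i)$.

### 3.2 The Proposed Algorithm

Algorithm 1 applies robust aggregation only to the committees' final estimates. An attacker therefore never touches a sketch of an all-honest committee. Let $\Phi_i$ be the hyperobjective of $(f_i,g_i)$ alone. Broadcasts use Byzantine agreement, which for $\delta<1/3$ delivers the same value to all honest agents at a cost of $\mathrm{poly}(n)$ per bit (Berman et al., 1992).

> **Algorithm 1: Committee sketching**
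>
> **Require:** order $j$, sketch size $k$, horizon $K$, step size $\eta$, constant $C_0$, and $x^0=0$.
>
> **For** $t=0,\dots,K-1$:
> 1. Each agent broadcasts $\nabla\Phi_i(x^t)$. Let $o^t$ be the first of these vectors that has more than $n/2$ of them within distance $C_0\zeta$.
> 2. Each committee $\mathbf i\in[n]^N$ computes $\hat\Gamma(x^t;\mathbf i)$. Its first member draws the seeds and broadcasts the result.
> 3. Project every result onto the ball of radius $2C_0\zeta$ about $o^t$. Let $D^t$ be their average.
> 4. Set $x^{t+1}=x^t-\eta D^t$.
>
> **Return** the iterate $x^t$ with the smallest $\|D^t\|$.

## 4 THEORETICAL ANALYSIS

### 4.1 Assumptions

Fix an integer $p\ge1$, constants $0<\mu\le1/2$ and $L\ge4$, and $\zeta\in(0,1]$. The norm of a tensor is its largest value on unit vectors.

**Assumption 1 (Strong convexity).** Each honest $g_i(x,\cdot)$ is $\mu$-strongly convex.

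**Assumption 2 (Smoothness of order $p$).** For honest $i$, the derivatives $\nabla^qf_i$ $(1\le q\le p)$ and $\nabla^q\nabla_yg_i$ $(0\le q\le p)$ are $L$-Lipschitz. The quantities $\|y^\star(x)\|$, $\|\nabla f_i(x,y^\star(x))\|$ and $\Phi(0)-\inf\Phi$ are at most $L$.

**Assumption 3 (Uniform similarity).** At every point, each derivative listed in Assumption 2 differs by at most $\zeta$ between any two honest agents.

Order $p=1$ is the smoothness used by SLBRD, and $p=2$ is that of the original SOBA analysis. The constants $c,C$ and those in $O(\cdot)$ and $\lesssim$ depend only on $j,p,\mu,L$. A tilde also hides factors polynomial in $n$, $d_x$, $1/\zeta$ and $\log d$, where $d\ge2$.

### 4.2 Complexity Results

**Theorem 1 (Upper bounds).** *Under Assumptions 1–3:*

*(a) For $1\le j<p$, Algorithm 1 attains error $C(\delta\zeta+\zeta^{j+1})$ at cost $\tilde O(d^{1-1/j})$.*

*(b) For $0<\varepsilon\le\zeta$, error $C(\delta\zeta+\varepsilon)$ is attainable at cost $\tilde O(d)\cdot\mathrm{poly}(1/\varepsilon)$.*

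*In both cases all honest agents output the same point.*

**Theorem 2 (Every step is necessary).** *For all $p\ge1$ and $j\ge2$,*

$$B(c\zeta^j)\ \ge\ \frac{c\,\zeta^2\,d^{1-1/j}}{(\log d)^C}-C\log\frac2\zeta .$$

**Remark 1.** The hard instances are infinitely differentiable, have $d_x=1$, and involve no attack. Their difficulty comes entirely from the lower level.

**Theorem 3 (The last step).** *For every $p\ge1$, $B(c\zeta^p)\ge d/2-C$. Moreover, no protocol has error below $c\delta\zeta$.*

The second statement is the known floor, whose short proof we include for our class.

**Corollary 1 (Cost of optimal resilience).** *Let $C$ be the constant in Theorem 1. There is $c'>0$ such that*

$$B(2C\delta\zeta)=\begin{cases}\tilde O(1),&\zeta\le\delta,\quad p\ge2,\\[2pt] \tilde\Theta(d^{1-1/j}),&\zeta^j\le\delta\le c'\zeta^{j-1},\quad 2\le j<p,\\[2pt] \tilde\Theta(d),&0<\delta\le c'\zeta^{p-1}.\end{cases}$$

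*Proof.* The upper bounds follow from Theorem 1, with $\varepsilon=\delta\zeta\ge\zeta/n$ in the last case. The lower bounds follow from Theorems 2 and 3, with $c'=c/(2C)$. □

**Remark 2 (Role of smoothness).** For $p=1$, optimal resilience costs $\Omega(d)$ bits whenever $\delta$ is below a constant. For $p=2$ and $\zeta\le\delta$, the dependence on $d$ is logarithmic. The extra derivative that the analysis of SLBRD dispenses with can thus change the communication cost exponentially.

**Remark 3 (Role of uniform similarity).** Suppose Assumption 3 holds only in mean square over the agents, and $n_h\ge C/\zeta^2$. Then error $c\zeta^2$ requires $d/2-C$ bits for every $p$ (Appendix D). Mean-square similarity therefore does not suffice for the intermediate steps.

## 5 CONCLUSION

The cost of optimal Byzantine resilience passes through the exponents $0,\frac12,\frac23,\frac34,\dots$ in the lower-level dimension, and jumps to $1$ when the smoothness is exhausted. Our results concern communication only. We have not bounded local sample complexity or optimized the polynomial factors in $n$ and $1/\zeta$, which grow quickly with $j$. Reducing these factors is the main step toward a practical method.

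## REFERENCES

S. Aaronson and A. Ambainis. Forrelation: A problem that optimally separates quantum from classical computing. *SIAM J. Comput.*, 2018.

N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

Anonymous. SLBRD: A single-loop and Byzantine-resilient decentralized bilevel algorithm. Submitted to *ICLR*, 2027.

N. Bansal and M. Sinha. $k$-Forrelation optimally separates quantum and classical query complexity. *STOC*, 2021.

P. Berman, J. Garay, and K. Perry. Bit optimal distributed consensus. In *Computer Science: Research and Applications*, 1992.

B. Chor and O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 1988.

M. Dagréou, P. Ablin, S. Vaiter, and T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*, 2022.

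A. Dobra, M. Garofalakis, J. Gehrke, and R. Rastogi. Processing complex aggregate queries over data streams. *SIGMOD*, 2002.

D. Dolev. The Byzantine generals strike again. *J. Algorithms*, 1982.

S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.

U. Girish, M. Sinha, A. Tal, and K. Wu. Fourier growth of communication protocols for XOR functions. arXiv:2307.13926, 2023.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.

Y. He, J. Hu, X. Huang, S. Lu, B. Wang, and K. Yuan. Distributed bilevel optimization with communication compression. *ICML*, 2024.

S. P. Karimireddy, L. He, and M. Jaggi. Byzantine-robust learning on heterogeneous datasets via bucketing. *ICLR*, 2022.

B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

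Y. Li, S. Song, and X. Cao. Single-loop Byzantine-resilient federated bilevel optimization. *ICLR*, 2026.

T. Murata, K. Niwa, T. Fukami, and I. Tyou. Simple minimax optimal Byzantine robust algorithm for nonconvex objectives with uniform gradient heterogeneity. *ICLR*, 2024.

R. Raz. Exponential separation of quantum and classical communication complexity. *STOC*, 1999.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

A. Sherstov, A. Storozhenko, and P. Wu. An optimal separation of randomized and quantum query complexity. *STOC*, 2021.

C. Wang. Tight bounds on the randomized communication complexity of vector-in-subspace. arXiv:2610.30052, 2026.

P. Xiao and K. Ji. Communication-efficient federated hypergradient computation via aggregated iterative differentiation. arXiv:2302.04969, 2023.

Y. Zhang, J. Duchi, and M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013.

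# APPENDIX

## A NOTATIONS AND TECHNICAL LEMMAS

We use the following standard or elementary facts.

**(F1) Tensor norms.** Contracting a subtree gives a tensor whose norm is at most the product of the norms of its tensors. A tensor of order $q\ge1$ on $\mathbb R^d$ satisfies $\|X\|_F^2\le d^{q-1}\|X\|^2$. A standard Gaussian tensor of order at most three on $\mathbb R^m$ has norm $O(\sqrt m)$ with probability $1-e^{-cm}$.

**(F2) Hypercontractivity.** A polynomial $Z$ of degree $a$ in Gaussian variables satisfies $\|Z\|_{L^q}\le q^{a/2}\|Z\|_{L^2}$ for $q\ge2$.

**(F3) Price's formula.** Let $u,v$ be jointly Gaussian and each standard, with $\mathbb E\,uv^\top=R$. For smooth $h$ with bounded derivatives, $\partial\,\mathbb Eh/\partial R_{ab}=\mathbb E\,\partial_{u_a}\partial_{v_b}h$.

**(F4) Integration by parts.** Under a Gaussian law with covariance at least $I/2$, constant tensors $A_k$ of order $q\le3$ satisfy

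$$\Big|\mathbb E\sum_k\langle A_k,\nabla^qh_k\rangle\Big|\lesssim\sup\|(h_k)_k\|\,\Big(\sum_k\|A_k\|_F^2\Big)^{1/2}.$$

Indeed, moving the derivatives onto the density multiplies $h_k$ by a Hermite polynomial of $L^2$ norm $O(\|A_k\|_F)$.

**(F5) Decoding.** Let $\Phi(x)=-\cos x+q\sin x$ with $|q|\le1$, and let $\hat q$ be $-\tan\hat x$ clipped to $[-1,1]$. Then $|\hat q-q|\le6|\Phi'(\hat x)|$. If $|\cos\hat x|\ge1/2$, divide $\Phi'(\hat x)$ by $\cos\hat x$. Otherwise $|\Phi'(\hat x)|>1/3$.

**Two-party simulation.** In the lower bounds, Alice simulates $\lfloor n_h/3\rfloor$ honest agents and Bob simulates the rest. Their weights are $\alpha_A=\alpha\in[1/5,1/3]$ and $\alpha_B=1-\alpha$. Byzantine agents send zeros. A public coin selects one honest agent, whose output is called $\hat x$. A protocol of cost $B$ and error $\varepsilon$ thus gives a two-party protocol with at most $B$ bits and $\mathbb E|\Phi'(\hat x)|^2\le\varepsilon^2$.

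## B COMPLEXITY ANALYSIS: PROOF OF THEOREM 1

### B.1 Proof Outline

Call a family of tensors $(X_i)_{i\in\mathcal H}$ *regular* if $\|X_i\|=O(1)$ and $\|X_i-X_l\|=O(\zeta)$. Write $\bar X$ for its average. We first express the hypergradient through averaged tensors.

**Lemma 1.** *Let $1\le j<p$, and fix $x$ and a unit vector $e\in\mathbb R^{d_x}$. There are $O(1)$ trees, with shapes depending only on $j$, carrying regular and locally computable families, such that*

$$\partial_e\Phi(x)=\sum_{\rm trees}\mathrm{Val}(\bar X)+O(\zeta^{j+1}).$$

*In each tree exactly one tensor depends on $e$, and it does so linearly.*

These trees may have many more than $j$ edges. The next lemma removes all but $j$ of the cuts.

**Lemma 2.** *For each tree with vertex set $V$ and each $j\ge0$, there is a finite signed list of maps $\pi:V\to V$, each with $\pi(u)\ne\pi(v)$ on at most $j$ edges $uv$, such that for all regular families and colorings,*

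$$\mathrm{Val}(c)=\sum_\pi\pm\mathrm{Val}(c\circ\pi)+O(\zeta^{j+1}).$$

*The implied constant may depend on the tree.*

**Lemma 3.** *Consider a colored tree of bounded size, with tensors of norm $O(1)$ and at most $j$ cut edges. If $k\ge d^{1-1/j}$, its sketch has mean-square error $O(d^{1-1/j}/k)$ and costs $O(k\log(dk))$ bits.*

### B.2 Proof of Theorem 1

**Part (a).** By multilinearity, $\mathrm{Val}(\bar X)$ is the mean of $\mathrm{Val}(c)$ over independent uniform honest colors. Let $N$ be the largest number of vertices in a tree of Lemma 1, and color the $l$-th vertex of each tree by $i_l$. Applying Lemma 2 defines $\langle e,\Gamma(x;\mathbf i)\rangle$. This expression is linear in $e$ and the error bounds hold for all unit $e$, which gives the first relation in (2). The second follows from $\mathrm{Val}(c)=\mathrm{Val}(\bar X)+O(\zeta)$.

Honest local minimizers lie within $\zeta/\mu$ of $y^\star$, so the hypergradient formula gives $\nabla\Phi_i=\nabla\Phi+O(\zeta)$. Choose $C_0$ so that these vectors, rounded to accuracy $\zeta$, and all honest values of $\Gamma$ lie within $C_0\zeta/2$ of $\nabla\Phi$.

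Then $o^t$ exists. Any majority contains an honest agent, so $o^t$ is within $3C_0\zeta/2$ of $\nabla\Phi(x^t)$. The ball in Step 3 therefore contains every honest $\Gamma$, and projection does not increase the errors of honest committees. The other committees form a fraction at most $N\delta$, and their projected values are within $O(\zeta)$ of $\nabla\Phi(x^t)$. Hence

$$\|D^t-\nabla\Phi(x^t)\|\le C(\delta\zeta+\zeta^{j+1})+\nu_t,$$

where $\nu_t$ is the mean of $\|\hat\Gamma-\Gamma\|$ over honest committees.

Take $K=\lceil\zeta^{-2j-2}\rceil$ and $k=\lceil d_xK^2d^{1-1/j}\rceil$. The seeds are drawn after $x^t$ is fixed, so Lemma 3 gives $\mathbb E\nu_t^2\lesssim K^{-2}$. Thus $\beta:=\max_t\|D^t-\nabla\Phi(x^t)\|$ satisfies $\mathbb E\beta^2\lesssim(\delta\zeta+\zeta^{j+1})^2$.

The gradient $\nabla\Phi$ is $O(1)$-Lipschitz (Ghadimi & Wang, 2018). For a small constant $\eta$,

$$\Phi(x^{t+1})\le\Phi(x^t)-\tfrac\eta2\|\nabla\Phi(x^t)\|^2+\tfrac\eta2\beta^2.$$

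Summing gives $\min_t\|\nabla\Phi(x^t)\|^2\le2L/(\eta K)+\beta^2$. The gradient norm at the returned iterate exceeds the minimum by at most $2\beta$. The cost is $\mathrm{poly}(n)\,Kd_xk\log(dk)$.

**Part (b).** At a common point $(x,y,z)$ with $\|z\|\le L/\mu$, each of

$$\nabla_yg_i,\qquad\nabla_yf_i+\nabla^2_{yy}g_i\,z,\qquad\nabla_xf_i+\nabla^2_{xy}g_i\,z$$

varies by $O(\zeta)$ among honest agents. Broadcast these vectors to accuracy $\varepsilon$, then center, project and average as in Algorithm 1. This gives their honest means up to $O(\delta\zeta+\varepsilon)$.

By strong convexity, $O(\log(2/\varepsilon))$ gradient steps in $y$, followed by as many projected steps in $z$, give the hypergradient up to $O(\delta\zeta+\varepsilon)$. The descent argument above, with $K=\lceil\varepsilon^{-2}\rceil$, finishes the proof. □

### B.3 Proof of Supporting Lemmas

**Proof of Lemma 1.** Let $y_i$ minimize $g_i(x,\cdot)$, so that $\|y_i-y^\star\|\le\zeta/\mu$. Consider the following functions of $y$:

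$$a_i=\nabla_yg_i,\quad H_i=\nabla^2_{yy}g_i,\quad J_i=\partial_e\nabla_yg_i,\quad b_i=\nabla_yf_i,\quad h_i=\partial_ef_i.$$

Replace each by its Taylor polynomial of degree $j$ at $y_i$, expanded in powers of $y$. Since $j\le p-1$ and $\|y_i\|=O(1)$, the coefficients form regular families. Denote the averaged polynomials by hats. Within distance $O(\zeta)$ of $y^\star$, they agree with the true averages up to $O(\zeta^{j+1})$.

The family $H_i(y_i)^{-1}$ is also regular. Its average $Q$ satisfies $\|I-Q\bar H(y)\|=O(\zeta)$ in the same region. Define

$$y^0=\bar y,\qquad y^{t+1}=y^t-Q\hat a(y^t).$$

Then $\|y^{t+1}-y^\star\|\lesssim\zeta\|y^t-y^\star\|+\zeta^{j+1}$, so $\|y^j-y^\star\|\lesssim\zeta^{j+1}$. Likewise, the iteration

$$z^0=0,\qquad z^{t+1}=z^t-Q\big(\hat H(y^j)z^t+\hat b(y^j)\big)$$

gives $\|z^{j+1}-z^\star\|\lesssim\zeta^{j+1}$, where $z^\star=-\bar H(y^\star)^{-1}\bar b(y^\star)$.

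Since $\partial_e\Phi=\bar h(y^\star)+\bar J(y^\star)^\top z^\star$, the expression $\hat h(y^j)+\hat J(y^j)^\top z^{j+1}$ has the required accuracy. It is a formula of bounded size, built from sums and applications of averaged tensors to vectors. Expanding it gives the trees. □

**Proof of Lemma 2.** We use induction on $|V|$. A single vertex needs no approximation. Otherwise, let $\ell$ be a leaf with neighbor $v$, and write

$$X^\ell_{c(\ell)}=X^\ell_{c(v)}+\Delta,\qquad\|\Delta\|\lesssim\zeta.$$

The first term gives a tree without $\ell$, in which $v$ carries the regular family $X^v_i[X^\ell_i]$. Apply the induction hypothesis with $j$, and extend each map by $\pi(\ell)=\pi(v)$. This adds no cut.

The second term gives $\zeta$ times a tree without $\ell$, in which $v$ carries $X^v_i[\Delta/\zeta]$. Here $\Delta$ is held fixed as $i$ varies, so this family is regular too. If $j=0$, discard the term. Otherwise apply the induction hypothesis with $j-1$, at an error of $\zeta\cdot O(\zeta^j)$. Expanding $\Delta$ again extends each map in two ways: by $\pi(\ell)=\ell$ with the same sign, and by $\pi(\ell)=v$ with the opposite sign. Each extension adds at most one cut. □

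**Proof of Lemma 3.** Take the matrices $S$ independent across edges, each with four-wise independent entries. Their seeds have $O(\log(dk))$ bits. The matrix $Z=S^\top S-I$ is centered and satisfies $\mathbb E\langle Z,A\rangle^2\le2\|A\|_F^2/k$.

Expand the estimate according to the set of edges that carry $Z$. The empty set gives the exact value. A set of $q\ge1$ edges splits the tree into $q+1$ tensors of norm $O(1)$, whose orders sum to $2q$. By (F1), their tensor product has squared Frobenius norm $O(d^{q-1})$. Since $q\le j$, the second moment of this term is

$$O(k^{-q}d^{q-1})=O\big((d^{1-1/j}/k)^q\big).$$

Finally, $\|S\|\le\sqrt d$ always. Both the messages and the amplification of rounding errors are therefore polynomial in $d$, and $O(\log(dk))$ bits per number suffice. □

## C COMPLEXITY ANALYSIS: PROOF OF THEOREM 2

### C.1 Proof Outline

We show that an accurate bilevel protocol estimates a random multilinear form $W$, and that short protocols cannot detect a bias in $W$. Let $m=\lfloor d/(2j)\rfloor$. We may assume that $m$ exceeds a large constant, since otherwise the theorem is trivial.

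**Hidden variables.** For $j\ge3$, put $r=j-3$. Draw independent standard Gaussian $T\in\mathbb R^{m\times m\times m}$, $w\in\mathbb R^m$ and $G_1,\dots,G_r\in\mathbb R^{m\times m}$. Set

$$G_0=T[\cdot,w,\cdot]/\sqrt m,\qquad M_l=G_l/\sqrt m,\qquad P=M_0M_1\cdots M_r.$$

For $j=2$, put $r=0$, let $G_0=T$ be a Gaussian matrix, and omit $w$ throughout.

By (F1), there is a cutoff $\chi(T,w,G)\in[0,1]$ with the following properties. It is $O(m^{-1/2})$-Lipschitz, it equals $1$ with probability $1-e^{-cm}$, and it vanishes unless $\|T\|,\|w\|,\|G_l\|\lesssim\sqrt m$. On its support, draw standard Gaussian vectors $u,v$, jointly Gaussian with

$$\mathbb E[uv^\top\mid T,w,G]=\theta P.$$

For $|\theta|$ below a constant, their joint covariance lies between $I/2$ and $3I/2$.

**The players' inputs.** Let all variables $\xi$ below be independent standard Gaussian noises. For the $j$ labels $e\in\{u,w,1,\dots,r,v\}$, define

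$$E_l=\frac{G_l+\xi_l}{\sqrt m},\qquad E_u=\frac{u+\xi_u}{\sqrt m},\qquad\Omega_e=\begin{pmatrix}0&E_e\\-E_e^\top&0\end{pmatrix},$$

with $E_w,E_v$ defined like $E_u$. Fix $s\in(0,1)$. Draw independent Haar orthogonal matrices $U^A_e$, and set $U^B_e=U^A_e\exp(s\Omega_e)$. Player $I\in\{A,B\}$ receives

$$U^I=\bigoplus_eU^I_e,\qquad T^I=T+s\xi_I.$$

The target is

$$W=m^{-1/2}\,T[E_u,E_w,E_1\cdots E_rE_v].$$

Call an outcome *good* if $\|T\|,\|\xi_A\|,\|\xi_B\|\le C_1\sqrt m$ and all $\|E_e\|\le C_1$. For a large constant $C_1$, bad outcomes have exponentially small probability. On good outcomes, $|W|\le C_W$ for a constant $C_W$ depending only on $j$.

**Lemma 4 (Reduction).** *For each constant $\theta_1>0$ there are $c,c'>0$ such that the following holds with $s=c'\zeta$. A protocol of cost $B$ and error $c\zeta^j$ gives a public-coin two-party protocol with $B'=O(B+\log(2/\zeta))$ bits. Its transcript determines $\hat W\in[-C_W,C_W]$, with $\mathbb E|\hat W-W|\le\theta_1/2$ on every good outcome.*

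**Lemma 5 (Bilinear bound).** *Let Alice and Bob hold independent Gaussian inputs. Let $X,Y\in\mathbb R^D$, $D\ge2$, be polynomials of degrees $a,b\ge1$ in their respective inputs, with $\mathbb EXX^\top\preceq I$ and $\mathbb EYY^\top\preceq I$. The transcript $\Pi$ of any deterministic protocol with $B\ge1$ bits satisfies*

$$\mathbb E\big|\mathbb E[\langle X,Y\rangle\mid\Pi]\big|\le C_{a,b}\,B^{(a+b-1)/2}(\log D)^{a+b+1}.$$

**Lemma 6 (Interpolation).** *Suppose $\hat W\in[-C_W,C_W]$ is determined by a transcript of $1\le B'\le m$ bits. Then $Q(\theta):=\mathbb E_\theta[\chi\hat W]$ satisfies*

$$|Q'(\theta)|\le C\Big(|\theta|+\frac1m\Big)+\frac{C(\log m)^C}{s}\left(\sqrt{\frac{B'}m}+\sqrt{\frac{B'^{\,j}}{m^{j-1}}}\right),$$

*where $C$ depends only on $j$.*

### C.2 Proof of Theorem 2

Choose a small constant $\theta_1$ with $C\theta_1\le1/10$ in Lemma 6, and apply Lemma 4. Multilinearity and $\mathbb E\|P\|_F^2=m$ give

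$$\mathbb E_\theta[\chi W]=\frac\theta m\,\mathbb E[\chi\|P\|_F^2]=\theta+o(1)\qquad(m\to\infty).$$

Exponentially unlikely events contribute $o(1)$, because all second moments involved are polynomial in $m$. It follows that $Q(\theta_1)-Q(-\theta_1)\ge\theta_1-o(1)$. Hence $Q'(\theta)\ge1/3$ for some $|\theta|\le\theta_1$.

By Lemma 6, either $B'>m$ or one of the two square roots is at least $cs/(\log m)^C$. In every case $B'\gtrsim s^2m^{1-1/j}/(\log m)^{2C}$, which proves the theorem. □

### C.3 Proof of Supporting Lemmas

**Proof of Lemma 4.** *The instance.* Split $y$ into blocks $y_e=(y_e^{\rm out},y_e^{\rm in})$ matching the blocks of $\Omega_e$, and identify the label $v$ with $r+1$. For $e=u,w,v$, the part $y_e^{\rm in}$ is a scalar. At most $2jm\le d$ coordinates are used, and $U^I$ fixes the others.

Let $\psi(y)$ be a fixed smooth, compactly supported function of $\|y\|^2$ that equals $1$ for $\|y\|\le4$. For a small constant $\tau$, define

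$$g_0(y)=\tfrac12\|y\|^2-y_u^{\rm in}-y_w^{\rm in}-y_v^{\rm in}-\tau\psi(y)\sum_{l=1}^r\langle y_l^{\rm in},y_{l+1}^{\rm out}\rangle,$$

$$h_T(y)=m^{-1/2}\psi(y)\,T[y_u^{\rm out},y_w^{\rm out},y_1^{\rm out}].$$

The agents of player $I$ use

$$g_I(x,y)=g_0\big((U^I)^\top y\big),\qquad f_I(x,y)=-\cos x+c_1\sin x\;h_{T^I}\big((U^I)^\top y\big).$$

On good outcomes, $\|U^A-U^B\|\lesssim s$ and $\|T^A-T^B\|\lesssim s\sqrt m$. The term $\|y\|^2/2$ is rotation invariant, and the terms containing $\psi$ have bounded support and dimension-free derivative bounds. So Assumptions 1–3 hold for small $\tau,c_1,c'$.

The minimizer $y^\star$ is independent of $x$ and lies in $\|y\|<4$. Therefore

$$\Phi(x)=-\cos x+c_1q\sin x,\qquad q=\sum_I\alpha_I\,h_{T^I}\big((U^I)^\top y^\star\big).$$

*Isolating the term of order $j$.* The number $q$ depends on the frames only through $(U^A)^\top U^B$. For a set $S$ of labels, let $q_S$ be its value when both players replace $U^I_e$ by the identity for all $e\notin S$. They can do this without communication.

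Now consider $U^A=I$, $U^B=\bigoplus_e\exp(\sigma_e\Omega_e)$ and $T^A=T^B=T$. Let $q^\sharp$ be the mixed derivative of $q$ in all $j$ variables $\sigma_e$ at zero. The derivatives of $q$ in $\sigma$ are bounded, and $q$ is linear in $(T^A,T^B)$. Hence

$$\sum_S(-1)^{j-|S|}q_S=s^j\big(q^\sharp+O(s)\big).\tag{3}$$

*Computing $q^\sharp$.* Expand $y^\star$ in a Neumann series in $\tau$. Blocks $u$ and $w$ are uncoupled. To reach block $1$, the linear term in block $v$ must pass through all $r$ averaged couplings. So $q$ equals $\tau^r$ times the value of a tree of averaged tensors, plus a remainder that is $O(\tau^{r+1})$ together with its derivatives in $\sigma$.

The $j+1$ vertices of this tree are $T$, the linear terms and the couplings. Its edges are the labels $e$. Root it at $T$ and expand each average over the two players. In a given coloring, edge $e$ carries the (out, in) block of $(U_e^{\rm parent})^\top U_e^{\rm child}$. The derivative of this block in $\sigma_e$ is $0$ for equal colors, $E_e$ for colors $(A,B)$, and $-E_e$ for colors $(B,A)$.

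Only the two proper colorings survive. Their color classes have sizes $n_1=\lfloor j/2\rfloor$ and $n_2=j+1-n_1$. Thus

$$q^\sharp=\tau^r\big(\pm\gamma W+O(\tau)\big),\qquad\gamma=\alpha^{n_1}(1-\alpha)^{n_2}+(-1)^j\alpha^{n_2}(1-\alpha)^{n_1},\tag{4}$$

with a sign depending only on $j$. Since $n_1<n_2$ and $\alpha\in[1/5,1/3]$, we have $\gamma\gtrsim1$.

*The protocol.* Run the bilevel protocol for each of the $2^j$ sets $S$. By (F5), the owner of $\hat x$ can announce $q_S$ with mean error $O(c\zeta^j)$, using $O(\log(2/\zeta))$ bits. Divide the alternating sum by $\pm\gamma\tau^rs^j$ and clip it to $[-C_W,C_W]$. By (3) and (4), the mean error is

$$O\big(\tau+s\tau^{-r}+c\,\tau^{-r}(c')^{-j}\big).$$

Choose $\tau$, then $c'$, then $c$ sufficiently small. □

**Proof of Lemma 5.** Replace $X$ by $X\mathbf 1\{\|X\|\le D\}$, and likewise for $Y$. Both vectors have fourth moment $O(D^2)$, so by independence this changes $\langle X,Y\rangle$ by $O(1)$ in $L^2$. The bound $\|\langle X,e\rangle\|_{L^q}\le q^{a/2}$ for unit $e$, given by (F2), is preserved.

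For a partial transcript, let $\bar X,\bar Y$ be the conditional means and $C_X,C_Y$ the conditional covariances. The inputs remain conditionally independent, and a player's message changes only that player's conditional law.

*Size of the means.* Suppose a transcript takes at most $2^R$ values, where $R\ge2$. On a value of probability $\pi$, Hölder's inequality gives $\|\bar X\|\le\pi^{-1/R}R^{a/2}$. Since $\sum\pi^{1-2/R}\le4$,

$$\mathbb E\|\bar X\|^2\le4R^a,\qquad\mathbb E\|\bar Y\|^2\le4R^b.\tag{5}$$

*Cleaning.* We refine the protocol with extra messages. Put $i_{\max}=\lceil2\log_2D\rceil$ and $R=B+Bi_{\max}\lceil\log_2(2D+1)\rceil$. Start in phase $0$, and advance one phase after every $B$ extra messages. The thresholds in phase $i$ are

$$\Lambda_i=2^iR^a/B,\qquad\Lambda_i'=2^iR^b/B.$$

After each of her original bits, Alice repeats the following while $\|C_X\|$ exceeds her current threshold: she sends $\lfloor\langle X,e\rangle\rfloor$ for a top unit eigenvector $e$ of $C_X$. Bob does the same with $Y$.

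Covariances never exceed $D^2$, so phase $i_{\max}$ contains no extra message. The refined protocol therefore has at most $R$ bits. Whenever one player speaks, the other's covariance is below its current threshold.

An extra message of Alice in phase $i$ leaves variance at most $1/4$ in direction $e$. It thus increases $\|\bar X\|^2$ by at least $\Lambda_i/2$ in conditional expectation. By (5), she sends at most $8B2^{-i}$ such messages in expectation, and the same holds for Bob. Markov's inequality gives

$$\Pr(\text{phase }i\text{ is reached})\lesssim2^{-i}.\tag{6}$$

*A potential.* Let $Z=\langle\bar X,\bar Y\rangle$ and

$$\Psi=Z^2+\bar Y^\top C_X\bar Y+\bar X^\top C_Y\bar X.$$

The first two terms sum to $\bar Y^\top\mathbb E[XX^\top\mid\text{transcript}]\,\bar Y$, which Alice's messages preserve in expectation. If her message changes $\bar X$ by $\Delta$, the third term grows in expectation by $\mathbb E\,\Delta^\top C_Y\Delta$. Up to the end of phase $i$, this is at most $\Lambda_i'\,\mathbb E\|\Delta\|^2$. Bob's messages are symmetric.

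Let $Z_i$ be the value of $Z$ when phase $i$ or the protocol ends, whichever comes first. Initially $\Psi=O(1)$, so (5) gives

$$\mathbb EZ_i^2\le O(1)+4\Lambda_i'R^a+4\Lambda_iR^b\lesssim2^iR^{a+b}/B.$$

The increment $Z_i-Z_{i-1}$ vanishes unless phase $i$ is reached. By (6) and Cauchy–Schwarz, its $L^1$ norm is $O(R^{(a+b)/2}/\sqrt B)$, as is that of $Z_0$.

Sum over the $O(\log D)$ phases and use $R\lesssim B\log^2D$. The final $Z$ is the conditional mean of $\langle X,Y\rangle$ given a refinement of $\Pi$, so Jensen's inequality finishes the proof. □

**Proof of Lemma 6.** Let $F(u,v,w,G,T)$ be the mean of $\hat W$ over the noises, frames and coins. As a Gaussian smoothing of a bounded function, $F$ is smooth with bounded derivatives, and $\|\nabla_uF\|\lesssim1$. Write $\Xi=s^{-1}(\log m)^{j+2}$.

*Step 1: derivatives along trees.* Arrange the variables as the nodes of a tree, according to how they are contracted in $W$. Thus $u$ and $w$ are adjacent to $T$, and $T,G_1,\dots,G_r,v$ is a path.

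Take a subtree with $q\ge2$ nodes that contains $T$. Differentiate $F$ once in each of its variables, sum over the indices on its edges, and contract each remaining index with a fixed unit vector. We claim that, at every point, the result is

$$O\big(\Xi\,B'^{\,(q-1)/2}\big).\tag{7}$$

Differentiating the Gaussian densities replaces each derivative by multiplication by the corresponding noise. For $T$, the multiplier is $(\xi_A+\xi_B)/s$. Consider the term with $\xi_A$, the other being symmetric. Properly two-color the subtree, with $T$ on Alice's side.

By Haar invariance, each pair of frames can be generated in either of two ways:

$$(U^A_e,U^B_e)=(U,\,U\exp(s\Omega_e))\quad\text{or}\quad(U\exp(-s\Omega_e),\,U),$$

where $U$ is Haar and independent of the noises. Given $U$, the noise $\xi_e$ affects only Bob in the first representation and only Alice in the second. Choose the representation that matches the color of $e$, and choose arbitrarily outside the subtree. Then condition on all these matrices $U$ and on the coins.

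The players now hold independent Gaussian inputs. Every edge of the subtree has one endpoint on each side. The multiplier is therefore $\langle X,Y\rangle/s$, where $X$ and $Y$ are the tensor products of the noises on the two sides. Both have identity covariance, and their degrees sum to $q$. Lemma 5 proves (7).

We also need a variant. For the full tree, (7) holds with an extra factor $\|A\|$ if $\nabla_w$ is replaced by $A\nabla_u$ for a fixed matrix $A$. Indeed, $u$ and $w$ have the same color. The factor $\xi_u\xi_w^\top$ becomes $(\xi_u\xi_u^\top-I)A^\top$, which has degree two and covariance at most $2\|A\|^2I$.

*Step 2: integrating out the matrices.* For $l\ge1$, let $\partial^l$ be the matrix of partial derivatives in $G_l$. Let

$$\partial^0_{ab}=m^{-1/2}\sum_kw_k\,\partial/\partial T_{akb},$$

or $\partial/\partial T_{ab}$ if $j=2$. Gaussian integration by parts reads $\mathbb E[(G_l)_{ab}h]=\mathbb E[\partial^l_{ab}h]$ for all $0\le l\le r$.

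Write $P_{<l}$, $P_{\ge l}$ and $P_{>l}$ for the partial products of $P$. For $0\le l\le r+1$, define

$$D_l=\nabla_u^\top\partial^0\cdots\partial^{l-1}F,\qquad I_l=m^{-l/2}\,\mathbb E\Big[\chi\sum_a(P_{\ge l}\nabla_v)_a(D_l)_a\Big].$$

By (F3), $Q'=I_0$. On the support of $\chi$ we have $\|D_0\|\lesssim1$, and (7) gives $\|D_l\|\lesssim\Xi B'^{\,l/2}$ for $l\ge1$.

In $I_l$, substitute $(P_{\ge l}\nabla_v)_a=m^{-1/2}\sum_b(G_l)_{ab}(P_{>l}\nabla_v)_b$ and integrate $(G_l)_{ab}$ by parts. The derivative can fall in three places.

1. On $D_l$, it produces $I_{l+1}$.
2. On $\chi$, it produces $O(m^{-l/2-1}\sup\|D_l\|)$, by (F4) with $q=1$ and the Lipschitz bound on $\chi$.
3. On the conditional law of $(u,v)$, it produces, by (F3),

$$\theta m^{-l/2-1}\,\mathbb E\Big[\chi\kappa_l\sum_a(\nabla_v^\top P_{>l}^\top P_{>l}\nabla_v)(P_{<l}^\top\nabla_u)_a(D_l)_a\Big].$$

Here $\kappa_l=1$, except that $\kappa_0=\|w\|^2/m=O(1)$ when $j\ge3$. Each of the $m$ third-order operators in the sum has a coefficient tensor of Frobenius norm $O(\sqrt m)$. By (F4), the third term is $O(|\theta|m^{-l/2}\sup\|D_l\|)$.

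Summing over $l$ and using $B'\le m$,

$$|I_0-I_{r+1}|\lesssim|\theta|+1/m+\Xi\sqrt{B'/m}.\tag{8}$$

If $j=2$, then (7) gives $|I_1|\lesssim\Xi B'/\sqrt m$, and the proof is complete.

*Step 3: integrating out $w$.* For $j\ge3$,

$$I_{r+1}=m^{-(j-1)/2}\,\mathbb E[\chi\langle w,V\rangle],\qquad V_k=\sum_{a,b}\partial_{u_a}\partial_{T_{akb}}(\partial^1\cdots\partial^r\nabla_v)_bF.$$

Integrate $w$ by parts. The derivative on $V$ gives $\operatorname{div}_wV$, which is $O(\Xi B'^{\,j/2})$ by (7) for the full tree. The derivative on $\chi$ gives $O(\sup\|V\|)=O(\Xi B'^{\,(j-1)/2})$. By (F3), the derivative on the law of $(u,v)$ gives

$$\frac\theta m\,\mathbb E\Big[\chi\sum_{a,k,b}T_{akb}\,\partial_{u_a}(P_{>0}\nabla_v)_bV_k\Big].$$

Move only the displayed $\nabla_v$ onto the conditional Gaussian density. This replaces it by a Gaussian vector $g$ with $\mathbb E\|g\|\lesssim\sqrt m$. The expression becomes $\mathbb E[\chi\sum_k(A\nabla_u)_kV_k]$, where

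$$A_{ka}=\frac\theta m\sum_bT_{akb}(P_{>0}g)_b,\qquad\|A\|\lesssim\frac{\|g\|}{\sqrt m}.$$

The variant in Step 1 holds at every point and for every $A$. This term is therefore also $O(\Xi B'^{\,j/2})$. Hence $|I_{r+1}|\lesssim\Xi\sqrt{B'^{\,j}/m^{j-1}}$, which together with (8) proves the lemma. □

## D COMPLEXITY ANALYSIS: PROOF OF THEOREM 3

**The linear lower bound.** Alice and Bob receive $\sigma,\omega\in\{0,1\}^d$, respectively. Computing $\iota=(-1)^{\langle\sigma,\omega\rangle}$ with probability $3/4$ requires $d/2-O(1)$ bits (Chor & Goldreich, 1988).

By a volume argument, the unit ball contains $2^d$ points $v_\sigma$ at mutual distance at least $1/2$. Let $\psi(t,w)=t\,\phi(t^2+\|w\|^2)$, where $\phi$ is smooth, equals $1$ on $[0,1/64]$, and vanishes beyond $1/25$. With $s=\zeta/5$, set

$$g_A=\tfrac12\|y-sv_\sigma/\alpha\|^2,\qquad g_B=\tfrac12\|y\|^2,\qquad f_A=-\cos x,$$

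$$f_B=-\cos x+c_1s^{p+1}\sum_{\sigma'}(-1)^{\langle\sigma',\omega\rangle}\,\psi\Big(\frac{\sin x}s,\ \frac ys-v_{\sigma'}\Big).$$

The summands have disjoint supports. For $q\le p+1$, the perturbation has $q$-th derivative $O(c_1s^{p+1-q})$. So Assumptions 1–3 hold for small $c_1$. Since $y^\star=sv_\sigma$,

$$\Phi'(x)=\sin x+\iota\beta\,\partial_t\psi(\sin x/s,0)\cos x,\qquad\beta=(1-\alpha)c_1s^p.$$

We claim that $\iota\sin x\cos x\ge0$ implies $|\Phi'(x)|\ge\beta/2$. If $|\sin x|\le s/8$, then $\partial_t\psi=1$, $|\cos x|\ge1/2$, and the two terms do not cancel. Otherwise the first term dominates, provided $c_1$ is small.

If the error is at most $\beta/4$, Markov's inequality shows that $-\operatorname{sign}(\sin\hat x\cos\hat x)=\iota$ with probability at least $3/4$. Announcing this sign costs one bit. Hence $B(c\zeta^p)\ge d/2-C$.

**Mean-square similarity.** For Remark 3, use the same construction with $s=1/5$, and give Bob a fraction $1-\alpha$ of the honest agents comparable to a small constant times $\zeta^2$. The mean-square dissimilarity is $O(1-\alpha)\le\zeta^2$, while $\beta\gtrsim\zeta^2$.

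**The floor.** We use the indistinguishability argument of Karimireddy et al. (2022). Let $g_i=\|y\|^2/2$ and $f_i=-\cos x+a_i\sin x$. Take $a_i=\zeta/2$ for $\delta n$ agents, $a_i=-\zeta/2$ for another $\delta n$, and $a_i=0$ for the rest.

Either of the first two groups may be the Byzantine set while following the protocol. The two cases give $\Phi=-\cos x\pm q\sin x$ with $q=\delta\zeta/(2(1-\delta))$. The agents with $a_i=0$ form at least half of the honest set and have the same output distribution in both cases. By (F5), the error is $\Omega(\delta\zeta)$ in one of them. □
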